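\documentclass[11pt,leqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\M}{\mathcal M}
\newcommand{\Orb}{\mathcal O}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\HH}{\mathbb H}
\newcommand{\ep}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\title{Cone Kernels on the 2-Torus:\\ Jump Processes and Complex Rotation Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the limit of the geometry induced by cone kernels as their alignment with the dynamics becomes maximal, for smooth flows without equilibria on the 2-torus. The area-normalized Laplacian converges in the norm resolvent sense if and only if the flow is structurally stable. The limit generates a pure jump process on the space of orbits. Its Dirichlet form is explicit and independent of the observation map, and its spectrum determines the number of limit cycles. For every flow the conformal modulus of the induced metric also has a limit independent of the observation map, which generalizes Arnold's complex rotation number. Finally, we characterize the flows whose spectral gap grows at the maximal rate, and find the exact growth exponent for flows with limit cycles of finite multiplicity. We illustrate the results with a phase-locked oscillator whose limiting spectrum is available in closed form.
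\end{abstract}

\section{Introduction}

Kernel algorithms such as diffusion maps \cite{CL} represent a dataset through the eigenfunctions of a Laplacian, and the choice of kernel amounts to a choice of Riemannian metric on the data manifold \cite{BS}. When the data come from a dynamical system, one would like that geometry to reflect the dynamics and not the instrument used to observe them. The cone kernels of Giannakis \cite{G} were designed with this goal. They induce metrics $h_\zeta$, $0\le\zeta<1$, in which lengths along the dynamical vector field $v$ are shortened by the factor $(1-\zeta)^{1/2}$. It is shown in \cite{G} that the leading term of the Laplacian $\Delta_\zeta$ as $\zeta\to1$ is a diffusion along the orbits. Experiments there on the 2-torus produce eigenfunctions that follow the flow and change little when the embedding is deformed.

The leading term cannot by itself determine these eigenfunctions. It annihilates every function that is constant on orbits, so it says nothing about variation across the flow. The next term does see that variation, but it depends on the observation map. This raises the following question: \emph{does the rescaled cone-kernel geometry have a limit as $\zeta\to1$, and is the transverse structure of that limit intrinsic to the dynamics?}

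In differential geometry, the family $h_\zeta$ is known as an adiabatic limit. Its spectral theory has been developed mainly for Riemannian foliations \cite{K,AK,J}, including linear flows on the 2-torus \cite{Y1}, and for certain homogeneous examples \cite{Y2}. A Riemannian foliation carries an invariant transverse metric, which a single limit cycle rules out. Later work on dynamics-adapted kernels has obtained intrinsic limits for ergodic systems by a different route, letting the number of delay coordinates grow \cite{DG}. We know of no description of the limiting cone-kernel eigenfunctions in the presence of limit cycles.

A separate line of work begins with Arnold \cite[\S27]{A}, who glued the two sides of a thin annulus by an analytic circle diffeomorphism, and asked for the limiting modulus of the resulting torus. For Diophantine rotation numbers the limit is the rotation number \cite{R,Mo}, but for hyperbolic diffeomorphisms it is not real \cite{IM,Go}. Buff and Goncharuk \cite{BG} completed the description of this \emph{complex rotation number}. In the hyperbolic case they realize it as the modulus of a torus glued from annuli, one for each periodic orbit. We borrow that torus from them.

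In this paper we answer the question for all smooth nonvanishing vector fields on the 2-torus. We show that $(1-\zeta)^{1/2}\Delta_\zeta$ has a norm resolvent limit exactly when the flow is structurally stable (Theorem~\ref{thmOp}). In that case the conformal structure of $h_\zeta$ converges to that of a glued torus, while the area concentrates on the gluing curves. The result is a nonlocal operator on the orbit space, whose Dirichlet form depends only on the orbits. (That concentration of mass on a curve leads to a Steklov-type problem is a known principle \cite{LP,GKL}. Here the concentration is produced by the dynamics.) We also show that the conformal modulus converges for every flow, to a limit independent of the observation map (Theorem~\ref{thmTau}), and we determine the growth of the spectral gap (Theorem~\ref{thmGap}).

Section~\ref{secForm} fixes notation and recalls the structure of torus flows. Section~\ref{secLimit} states the results, section~\ref{secEx} works out examples, and section~\ref{secConc} concludes. The proofs are collected in the appendix.

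\section{Formulation}\label{secForm}

Let $v$ be a nowhere-vanishing vector field on $\M=\R^2/\Z^2$, with flow $\Phi_t$. Let $g$ be a Riemannian metric, which in applications is induced by the observation map. Both are $C^\infty$ unless stated otherwise. Throughout, we set
\[
\ep=(1-\zeta)^{1/2}\in(0,1].
\]
Constants $C$ and $c$, and those implicit in $\asymp$ and $\gtrsim$, are positive and independent of $\ep$.

\subsection{The induced metric and its modulus}

Let $v^\perp$ be the rotation of $v$ by a right angle with respect to $g$, and let $(\theta,\eta)$ be the coframe dual to $(v,v^\perp)$. The cone-kernel metric of \cite{G} is
\begin{equation}\label{eqH}
h_\zeta=\frac1{\|v\|_g^2}\Big(g-\zeta\,\frac{v^*\otimes v^*}{\|v\|_g^2}\Big)=\ep^2\theta^2+\eta^2,\qquad v^*=g(v,\cdot).
\end{equation}
Its area form is $\ep\bar\nu$, where $\bar\nu=\theta\wedge\eta$. We write $\Delta_\zeta$ for its Laplace--Beltrami operator, and $0=\lambda_0<\lambda_1\le\cdots$ for the eigenvalues. The energy of a 1-form $w$ is
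\begin{equation}\label{eqE}
E_\ep(w)=\int_\M\big[\ep^{-1}w(v)^2+\ep\,w(v^\perp)^2\big]\bar\nu
\asymp\int_\M\big[\ep^{-1}w(v)^2+\ep|w|^2\big].
\end{equation}
In the last expression one may use any fixed norm and area form, and may multiply $v$ by any fixed nonvanishing continuous function. For functions we write $E_\ep(u)=E_\ep(du)$. This is the quadratic form of $\ep\Delta_\zeta$ on the fixed space $L^2(\bar\nu)$, whose norm we denote by $\|\cdot\|$. Thus
\[
\ep\lambda_1=\inf_u E_\ep(u)/\Var u,\qquad \Var u=\min_{t\in\R}\|u-t\|^2 .
\]
Up to a constant factor, $\ep\Delta_\zeta$ is the Laplacian of $h_\zeta$ rescaled to unit area. The Yang--Yau inequality \cite{YY} states that $\lambda_1\cdot\text{area}\le16\pi$ for every metric on the torus, so
\begin{equation}\label{eqYY}
\ep\lambda_1\le16\pi/\bar\nu(\M).
\end{equation}

The \emph{modulus} $\tau_\zeta$ is the point of the upper half-plane $\HH$ for which $(\M,h_\zeta)$ is conformal to $\mathbb C/(\Z+\tau_\zeta\Z)$, with the two coordinate circles corresponding to $1$ and $\tau_\zeta$. The energy is conformally invariant, and on a flat torus it is minimized in each cohomology class by a constant form. Hence
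\begin{equation}\label{eqQ}
\min\{E_\ep(w): w\text{ closed, with periods }c_1,c_2\}=\frac{|c_2-\tau_\zeta c_1|^2}{\im\tau_\zeta}.
\end{equation}
By the measurable Riemann mapping theorem, the modulus is defined, and \eqref{eqQ} holds, for any measurable metric comparable to the flat one.

\subsection{Flows on the 2-torus}\label{secFlows}

We use the following classical facts (see, e.g., \cite{God}). If $v$ has no closed orbit, then it has a global cross-section whose return map has irrational rotation number. Otherwise the closed orbits are parallel essential curves, and every other orbit spirals onto closed orbits in both time directions. In either case the mean velocity $\bar v=\int v\,d\mu\in\R^2$ of an ergodic invariant probability measure $\mu$ is nonzero, and the \emph{rotation number}
\[
\rho=-\bar v^1/\bar v^2\in\R\cup\{\infty\}
\]
does not depend on $\mu$.

The \emph{multiplicity} of a closed orbit is the order of vanishing of $f(r)-r$ at $r=0$, where $f$ is its return map. Multiplicity one means that the orbit is hyperbolic. If there are closed orbits and all are isolated, then there are finitely many, $\gamma_1,\dots,\gamma_N$, indexed cyclically. They cut $\M$ into open \emph{bands} $B_j$, with $B_j$ between $\gamma_j$ and $\gamma_{j+1}$. Each band contains a smooth transverse circle $\Orb_j$ that meets each of its orbits exactly once.

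The field $v$ is \emph{Morse--Smale} if it has closed orbits and all of them are hyperbolic. By Peixoto's theorem \cite{P}, these are exactly the structurally stable nonvanishing fields, and they form an open dense set.

\section{The limiting geometry and operator}\label{secLimit}

\subsection{The welded torus}

Suppose that $v$ is Morse--Smale, and write the multiplier of $\gamma_j$ as $e^{\pm\chi_j}$ with $\chi_j>0$. We identify $\Orb=\bigsqcup_j\Orb_j$ with the space of nonclosed orbits, and let $\pr:\M\setminus\bigcup_j\gamma_j\to\Orb$ be the projection. Put $m=\pr_*\bar\nu$, so that
\[
P\phi=\phi\circ\pr
\]
is an isometric embedding of $L^2(m)$ into $L^2(\bar\nu)$.

Let $U_j$ be the closed annulus between $\Orb_{j-1}$ and $\Orb_j$ that contains $\gamma_j$. The coordinate linearizing the return map of $\gamma_j$ extends to a first integral $x_j$ on the universal cover of $U_j$. It is unique up to a constant factor, and a generator of the deck group multiplies it by $e^{\chi_j}$ (see Appendix~\ref{appLemma}). Consequently $x_j$ identifies $\Orb_{j-1}\sqcup\Orb_j$ with the boundary of the annulus
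\[
\Sigma_j=\{z\ne0:\im z\ge0\}\big/(z\sim e^{\chi_j}z).
\]
Gluing the $\Sigma_j$ along these identifications gives a torus $W\supset\Orb$, which we call the \emph{welded torus}. For suspensions of analytic circle diffeomorphisms, it is the torus of \cite[section 7]{BG}. We give each $\Sigma_j$ the flat metric $|dz|^2/|z|^2$. The space $H^1(W)$ consists of the $H^1$ functions on the pieces whose traces on $\Orb$ agree.

In the next two statements $g$ need only be \emph{admissible}, meaning that it is comparable to the flat metric and continuous off finitely many smooth closed curves transverse to $v$.

\begin{lemma}\label{lemPsi}
Let $v$ be Morse--Smale and of class $C^{1+\alpha}$ for some $\alpha>0$, and let $g$ be admissible. There are bi-Lipschitz homeomorphisms $\Psi_\ep:\M\to W$, in an isotopy class independent of $\ep$ and $g$, with the following properties.
\begin{enumerate}
\item[(i)] For every $L^2$ 1-form $w$ on $W$, we have $E_\ep(\Psi_\ep^*w)=\int_W\langle G_\ep w,w\rangle$. The symmetric matrix fields $G_\ep$ satisfy $C^{-1}\le G_\ep\le C$, and tend to the identity in measure as $\ep\to0$.
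\item[(ii)] For every $u\in H^1(W)$,
\[
\|u\circ\Psi_\ep-P(u|_\Orb)\|^2\le C\ep\log(2/\ep)\,\|u\|_{H^1(W)}^2 .
\]
\end{enumerate}
\end{lemma}

This lemma is proved in Appendix~\ref{appLemma}. The maps $\Psi_\ep$ orient $W$ and mark its homology, so $W$ has a well-defined modulus $\tau(W)\in\HH$.

\begin{theorem}\label{thmTau}
Let $v$ be of class $C^{1+\alpha}$ and let $g$ be admissible. Then, in the Riemann sphere,
\[
\lim_{\zeta\to1}\tau_\zeta=
\begin{cases}
\tau(W)\in\HH&\text{if $v$ is Morse--Smale},\\
\rho\in\R\cup\{\infty\}&\text{otherwise}.
\end{cases}
\]
In particular, the limit does not depend on $g$. In the second case it suffices that $v$ be $C^1$.
\end{theorem}

The proof is in Appendix~\ref{appTau}. We show in section~\ref{secEx} that the limit can fail to exist for a Morse--Smale field that is only $C^1$.

\begin{remark}\label{remArnold}
Let $f$ be an orientation-preserving $C^{1+\alpha}$ circle diffeomorphism. Glue $(\R/\Z)\times[0,1]$ by $(x,0)\sim(f(x),1)$, and take $v=\partial_y$ and $g=dx^2+dy^2$. Then $h_\zeta=dx^2+\ep^2dy^2$ defines Arnold's torus for $f+i\ep$. To see that Theorem~\ref{thmTau} applies, replace $x$ by the coordinate $x+\kappa(y)(f^{-1}(x)-x)$, where $\kappa$ increases smoothly from $0$ to $1$ and is constant near both ends. Then $v$ is $C^{1+\alpha}$, and $g$ is continuous off one transverse circle.

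The limit in the theorem is therefore the complex rotation number of $f$, whichever metric is used to observe the flow. The theorem also extends the evaluation of this limit in \cite{BG} from analytic to $C^{1+\alpha}$ diffeomorphisms. It does not address the continuity in an additive parameter, which is also proved in \cite{BG}.
\end{remark}

\subsection{Behavior of the diffusion operator}

For a function $\phi$ on $\Orb$, let $\phi_j$ be its restriction to $\Orb_{j-1}\sqcup\Orb_j$, written in the coordinate $x_j$. Thus $\phi_j$ is defined on $\R\setminus\{0\}$, and $\phi_j(e^{\chi_j}x)=\phi_j(x)$. Set
\begin{equation}\label{eqJump}
\mathcal E(\phi)=\frac1{2\pi}\sum_{j=1}^N\int_{1\le|x|<e^{\chi_j}}\int_\R
\frac{(\phi_j(x)-\phi_j(x'))^2}{(x-x')^2}\,dx'\,dx,\qquad\phi\in H^{1/2}(\Orb).
\end{equation}
This Dirichlet form is of pure jump type, and $g$ does not enter it. Let $\Lambda$ be the associated operator on $L^2(m)$, with eigenvalues $0=\sigma_0<\sigma_1\le\cdots$. Our main result is the following.

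\begin{theorem}\label{thmOp}
For smooth $v$ and $g$, the following are equivalent:
\begin{enumerate}
\item[(a)] $v$ is Morse--Smale;
\item[(b)] $\tau_\zeta$ converges to a point of $\HH$ as $\zeta\to1$;
\item[(c)] $(1+\ep\Delta_\zeta)^{-1}$ converges in operator norm on $L^2(\bar\nu)$ as $\zeta\to1$.
\end{enumerate}
When they hold,
\begin{equation}\label{eqRes}
(1+\ep\Delta_\zeta)^{-1}\longrightarrow P(1+\Lambda)^{-1}P^* .
\end{equation}
In particular, $(1-\zeta)^{1/2}\lambda_i\to\sigma_i$ for every $i$. Moreover, every sequence of normalized $i$-th eigenfunctions with $\zeta\to1$ has a subsequence converging in $L^2(\bar\nu)$ to $\phi\circ\pr$, where $\Lambda\phi=\sigma_i\phi$.
\end{theorem}

Appendix~\ref{appOp} contains the proof. The limiting eigenfunctions are exact first integrals of the flow. They depend on the observation map only through the weight $m$ on the orbit space.

\begin{remark}
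The jumps have a simple interpretation. The diffusion runs rapidly along one orbit, and occasionally comes within distance $\ep$ of a limit cycle. There the turns of the spirals are so close together that the weak transverse diffusion can carry it to any other orbit, on either side of the cycle.
\end{remark}

In the coordinate $\chi_j^{-1}\log z$, the annulus $\Sigma_j$ is a cylinder of circumference $1$ and height $\pi/\chi_j$. The $j$-th term of \eqref{eqJump} is the energy of the harmonic extension of $\phi$ to this cylinder (see Appendix~\ref{appOp}). By separation of variables it equals
\begin{equation}\label{eqFourier}
\sum_{n\in\Z}\frac{2\pi n}{\sinh z_n}\Big[\big(|\hat\phi_+(n)|^2+|\hat\phi_-(n)|^2\big)\cosh z_n-2\re\hat\phi_+(n)\overline{\hat\phi_-(n)}\Big],\qquad z_n=\frac{2\pi^2n}{\chi_j},
\end{equation}
where $\phi_\pm(\xi)=\phi_j(\pm e^{\chi_j\xi})$ and the term $n=0$ is read as a limit. That term shows that $\gamma_j$ has conductance $\chi_j/\pi$. The high frequencies carry different information.

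\begin{corollary}\label{corHear}
Let $v$ be Morse--Smale, and put $m_j=\bar\nu(B_j)$. Let $s_0\le s_1\le\cdots$ list the numbers $4\pi|n|/m_j$, for $n\in\Z$ and $1\le j\le N$, with multiplicity. Then $\sigma_i-s_i\to0$ as $i\to\infty$. The limiting spectrum determines the number $N$ of limit cycles, and the areas $m_1,\dots,m_N$ up to order.
\end{corollary}

This is the analog of a theorem of Girouard, Parnovski, Polterovich, and Sher \cite{GPPS}, by which the Steklov spectrum of a surface determines the number and lengths of its boundary components. We prove it in Appendix~\ref{appHear}.

\subsection{Growth of the spectral gap}

By \eqref{eqYY}, the gap $\lambda_1$ grows at most like $\ep^{-1}$. The next theorem, proved in Appendix~\ref{appGap}, decides for every smooth flow whether this rate is attained.

\begin{theorem}\label{thmGap}
Let $v$ and $g$ be smooth.
\begin{enumerate}
\item[(a)] Suppose that $v$ has closed orbits, all of finite multiplicity. List their multiplicities as $k_1\ge k_2\ge\cdots\ge k_N$, and put $k_2=1$ if $N=1$. Then
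\[
\lambda_1\asymp\ep^{-\min\{2/k_1,\;1/k_2\}} .
\]
\item[(b)] If some closed orbit has infinite multiplicity, then $\lambda_1=O(\ep^{-p})$ for every $p>0$.
\item[(c)] If $v$ has no closed orbit, then $\lambda_1\asymp\ep^{-1}$ if and only if $\rho$ has bounded partial quotients.
\end{enumerate}
\end{theorem}

The maximal rate therefore occurs in exactly three cases: Morse--Smale flows, flows whose only nonhyperbolic closed orbit is a single one of multiplicity two, and flows with badly approximable rotation number.

\section{Examples}\label{secEx}

\subsection{A phase-locked oscillator}

Write $(s,r)$ for the coordinates on $\M$, and consider
\begin{equation}\label{eqSkew}
v=\partial_s+X(r)\,\partial_r .
\end{equation}
Take $X=\beta\sin2\pi r$ with $\beta>0$, and the flat metric $g=ds^2+dr^2$. There are two limit cycles, both with $\chi=2\pi\beta$. The linearizing first integrals are $x_1=e^{-\chi s}\tan\pi r$ and $x_2=1/x_1$. The measure $m$ is uniform in the coordinate $\chi^{-1}\log|x_1|$, with $m_1=m_2=\frac12(1+\beta^2)^{-1/2}$. Formula \eqref{eqFourier} now diagonalizes $\Lambda$. The limits of $(1-\zeta)^{1/2}\lambda_i$ are the numbers
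\[
8\pi n\sqrt{1+\beta^2}\,\tanh\frac{\pi n}{2\beta}
\qquad\text{and}\qquad
8\pi n\sqrt{1+\beta^2}\,\coth\frac{\pi n}{2\beta},\qquad n\in\Z,
\]
where $n=0$ contributes $0$ and $16\beta\sqrt{1+\beta^2}$. The limiting eigenfunctions of the first family are the spiral waves
\[
\exp\big(2\pi in\,[s-\chi^{-1}\log|\tan\pi r|]\big).
\]
Those of the second family are the same waves with the sign reversed on one band.

\subsection{Failure of convergence for $C^1$ fields}

For \eqref{eqSkew} with $g=ds^2+(dr-X\,ds)^2$, the form $\ep\theta+i\eta$ is a multiple of the closed form $ds-dr/(X+i\ep)$. The latter is therefore holomorphic, and
\[
\tau_\zeta=-\int_0^1\frac{dr}{X(r)+i\ep}.
\]
Let $X$ have exactly two zeros, both simple, and be smooth except at the zero $r=0$. Near that zero, define its inverse function by $dr/dX=1$ for $X\le0$ and
\[
\frac{dr}{dX}=1+\frac{\cos\log\log(1/X)}{\log(1/X)}\quad\text{for }X>0 .
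\]
Then $v$ is $C^1$ and Morse--Smale. In $\re\tau_\zeta=-\int X(X^2+\ep^2)^{-1}dr$, everything converges except the contribution of the last fraction above. In that contribution we may replace $X/(X^2+\ep^2)$ by $1_{X>\ep}/X$. The error is $o(1)$, by dominated convergence after rescaling $X$ by $\ep$. Hence
\[
\re\tau_\zeta=\text{const}-\sin\log\log(1/\ep)+o(1),
\]
which has no limit.

\subsection{Quasiperiodic flows}

The torus flows used in the experiments of \cite{G} have frequency ratio $30^{\pm1/2}$. For them, Theorems~\ref{thmTau} and~\ref{thmGap} give $\tau_\zeta\to\rho$ and $\lambda_1\asymp(1-\zeta)^{-1/2}$, for every smooth embedding. The proof of Theorem~\ref{thmOp} shows that their normalized first eigenfunctions tend weakly to zero. Thus the swirl patterns seen there at $\zeta=0.995$ cannot settle down as $\zeta\to1$, in contrast with the phase-locked case.

\section{Conclusions}\label{secConc}

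On the 2-torus, the conformal modulus of the cone-kernel metric always has an intrinsic limit. The area-normalized Laplacian has a norm resolvent limit precisely for structurally stable flows. Although every $\Delta_\zeta$ is a local operator, that limit generates a jump process on the orbit space. Its Dirichlet form is built from the multipliers of the limit cycles and the transition maps between their linearizing coordinates.

Our results concern the continuum operator, in which the sampling interval has already been sent to zero. We have not studied the sample sizes needed to observe the limit. For a Morse--Smale flow, the data would have to come from an ensemble of trajectories covering the torus. It would also be interesting to find the limiting operators of Morse--Smale flows in higher dimensions, where the energy is no longer conformally invariant.

\appendix
\section{Technical results}

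\subsection{Proof of Lemma~\ref{lemPsi}}\label{appLemma}

We construct $\Psi_\ep$ on one annulus $U=U_j$, with real part $x=x_j$, and drop the index. The pieces then fit together by the definition of $W$. Replacing $v$ by $-v$ does not change $h_\zeta$, so we may assume that $\gamma$ is attracting and $U$ is forward invariant. Let $D$ be the generator of the deck group of the universal cover $\tilde U$ that advances along $\gamma$.

\emph{Coordinates.} Let $f$ be the return map to a short transversal through $\gamma$, so that $f(0)=0$ and $f'(0)=e^{-\chi}$. Since $f'$ is H\"older, the product $\prod_{n\ge0}e^\chi f'(f^n(r))$ converges uniformly. Hence $\Theta=\lim e^{n\chi}f^n$ is a $C^1$ coordinate with $\Theta\circ f=e^{-\chi}\Theta$. It is smooth when $v$ is \cite{St}. Lift the transversal to $\tilde U$, put $x=e^{n\chi}\Theta$ on its image under $D^n$, and extend $x$ to be constant on orbits. Then $x$ is a $C^1$ submersion, $x\circ D=e^\chi x$, and each level set of $x$ is a single orbit in $\tilde U$.

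Next choose a smooth function $\ell$ on $\tilde U$ with $\ell\circ D=\ell+\chi$, and put
\[
y_0=\exp\Big(\frac1T\int_0^T\ell\circ\Phi_t\,dt\Big).
\]
Then $y_0\circ D=e^\chi y_0$, and $v(\log y_0)$ is the time average of $v(\ell)$ over $[0,T]$. The only invariant probability measure in $U$ lies on $\gamma$, so this average converges uniformly to a positive constant. Fix $T$ so large that $v(\log y_0)>0$. Then $(x,y_0)$ is a $C^1$ diffeomorphism of $\tilde U$ onto a set $\{y_0\ge b_0(x)\}\setminus\{(0,0)\}$. Here $b_0(0)=0$, $b_0$ is positive and $C^1$ away from $0$, and $b_0(e^\chi x)=e^\chi b_0(x)$. In particular, $b_0$ is Lipschitz.

Since $\eta(v)=dx(v)=0$, we can write $\eta=\pm J\,dx$ with $J>0$, and $\theta=J(A\,dy_0+A_1\,dx)$. The functions $A$ and $A_1$ are $D$-invariant, bounded, and continuous wherever $g$ is. Also $A\ge c$. Define
\[
y_1=\int_0^{y_0}A(0,t)\,dt,\qquad b(x)=\int_0^{b_0(x)}A(0,t)\,dt,\qquad y=y_1-b(x).
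\]
Each of these functions is multiplied by $e^\chi$ under $D$, and $b$ is Lipschitz. Therefore
\[
\Psi_\ep=x+iY,\qquad Y=\ep y,
\]
induces a bi-Lipschitz homeomorphism $U\to\Sigma$. Two such maps, built from different $\ep$ or $g$, have the same real part. Their imaginary parts vanish on the boundary and increase along orbits. Linear interpolation is thus an isotopy between them relative to the boundary.

\emph{Proof of} (i). In the new coordinates,
\[
h_\zeta=J^2\big[dx^2+(\hat A\,dY+\ep\hat A_1\,dx)^2\big],\qquad
\hat A=\frac{A(x,y_0)}{A(0,y_0)},\quad \hat A_1=\hat Ab'(x)+A_1 .
\]
The factor $J^2$ does not affect the energy. The functions $\hat A$, $1/\hat A$, and $\hat A_1$ are bounded, which gives the bounds on $G_\ep$.

It remains to show that $\hat A\to1$ in measure on each compact rectangle of points $(x,Y)$ in $\HH$. On such a rectangle $x/y_0=O(\ep)$, so $(x,y_0)$ and $(0,y_0)$ represent points of $U$ at distance $O(\ep)$. If $g$ is continuous, then $\hat A\to1$ uniformly. In general $g$ has finitely many discontinuities on $\gamma$. Given $\delta>0$, discard the points at which $\log y_1$ is within $\delta$ of its value at a lift of one of them. Since
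\[
\log y_1=\log(Y+\ep b(x))-\log\ep,
\]
the discarded set has area $O(\delta)$, uniformly in $\ep$. On the rest of the rectangle, $\hat A\to1$ uniformly.

\emph{Proof of} (ii). By $D$-invariance and compactness, $\bar\nu\asymp dx\,dy/(x^2+y^2)$. Let $F=\{1\le|x|<e^\chi\}$, so that $F\times(0,\infty)$ is a fundamental domain up to a null set. We must bound
\[
\int_F\int_0^\infty\frac{|u(x,\ep y)-u(x,0)|^2}{1+y^2}\,dy\,dx .
\]
The numerator is at most $\ep y\int_0^\infty u_Y(x,Y)^2\,dY$. Hence the range $y\le1/\ep$ contributes at most $C\ep\log(2/\ep)\int_\Sigma|du|^2$. The range $y>1/\ep$ contributes at most
\[
2\ep\int_F\int_1^\infty\frac{u(x,Y)^2}{Y^2}\,dY\,dx+2\ep\int_Fu(x,0)^2\,dx\le C\ep\|u\|_{H^1(\Sigma)}^2,
\]
by the trace inequality. \qed

\subsection{Proof of Theorem~\ref{thmTau}}\label{appTau}

\emph{Morse--Smale flows.} Fix periods $(c_1,c_2)$. By Lemma~\ref{lemPsi}, the left-hand side of \eqref{eqQ} is the minimum of $\int_W\langle G_\ep w,w\rangle$ over a closed affine subspace of $L^2$ forms that does not depend on $\ep$. As multiplication operators, $G_\ep$ and $G_\ep^{1/2}$ converge strongly to the identity. Testing with a fixed $w$ shows that the upper limit of the minima is at most $\min\int_W|w|^2$.

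Conversely, the minimizers $w_\ep$ are bounded in $L^2$. If $w_\ep\rightharpoonup w$ along a subsequence, then $w$ lies in the same subspace and $G_\ep^{1/2}w_\ep\rightharpoonup w$. Weak lower semicontinuity of the norm gives the matching lower bound. So the quadratic forms \eqref{eqQ} converge to that of $W$, and $\tau_\zeta\to\tau(W)$.

In the remaining cases we use the following observation. For $(c_1,c_2)\ne0$, the sets $\{|c_2-\tau c_1|^2\le\delta\im\tau\}$ are horodisks that shrink to $c_2/c_1$ as $\delta\to0$. It therefore suffices to show that \eqref{eqQ} tends to zero for one nonzero class with $c_1\bar v^1+c_2\bar v^2=0$.

\emph{Flows without closed orbits.} Let $\mu$ be an ergodic invariant probability measure, and let $K_\ep\ge0$ be a standard mollifier supported in the ball of radius $\ep$. Put $p=K_\ep*\mu$ and $V=K_\ep*(v\mu)$. Invariance of $\mu$ means that $v\mu$ is divergence free. Hence, in the coordinates $a=(a^1,a^2)$ of $\M$, the form $w=V^2\,da^1-V^1\,da^2$ is closed. Its periods are $(\bar v^2,-\bar v^1)$.

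Since $v$ is Lipschitz, $|V-pv|\le C\ep p$. Thus $|w|\le Cp$ and $|w(v)|\le C\ep p$. As $\int p=1$, \eqref{eqE} gives
\begin{equation}\label{eqBall}
E_\ep(w)\le C\ep\int p^2\le C\ep\sup p\le C\ep^{-1}\sup_{\mathcal B}\mu(\mathcal B),
\end{equation}
where $\mathcal B$ ranges over the balls of radius $\ep$.

Because $v$ has no zeros, there are $c,t_0>0$ with $\operatorname{dist}(\Phi_ta,a)\ge ct$ for all $a$ and $0\le t\le t_0$. Fix $T>t_0$. Because there are no closed orbits, $\operatorname{dist}(\Phi_ta,a)>2\ep$ for all $a$ and $t_0\le t\le T$, once $\ep$ is small. Then any two times in $[0,T]$ at which an orbit lies in $\mathcal B$ differ by at most $2\ep/c$. By invariance,
\[
\mu(\mathcal B)=\int\frac1T\int_0^T1_{\mathcal B}(\Phi_ta)\,dt\,d\mu(a)\le\frac{2\ep}{cT}.
\]
Since $T$ is arbitrary, the right-hand side of \eqref{eqBall} tends to zero.

\emph{Flows with a nonhyperbolic closed orbit.} We first record an estimate valid near any closed orbit $\gamma$. Choose a smooth angular function $s$ near $\gamma$, with values in $\R/\Z$ and of degree one on $\gamma$, such that $v(s)>0$. Divide $v$ by $v(s)$. For $0\le s\le1$, label each orbit by its initial point $x$ on the transversal $s=0$, with $x=0$ on $\gamma$, and let $f$ be the return map. With $\kappa$ as in Remark~\ref{remArnold}, put
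\[
r=x+\kappa(s)(f(x)-x).
\]
Then $(s,r)$ are $C^1$ coordinates on a neighborhood of $\gamma$, with $|r|\asymp|x|$ and $v(r)=\kappa'(s)(f(x)-x)$. Let $\omega(\delta)=\sup_{|r|\le\delta}|v(r)|$. For any fixed smooth $\psi$ with $\psi'$ supported in $[-1,1]$, \eqref{eqE} gives
\begin{equation}\label{eqTest}
E_\ep\big(d[\psi(r/\delta)]\big)\le\frac C\delta\Big(\ep+\frac{\omega(\delta)^2}{\ep}\Big).
\end{equation}

If $\gamma$ is not hyperbolic, then $\omega(\delta)=o(\delta)$. Let $\psi$ increase from $0$ to $1$. The form in \eqref{eqTest}, extended by zero, is closed. Its class is nonzero, is independent of $\delta$, and vanishes on $\gamma$. With $\delta=R\ep$, the bound is $C/R+o(1)$ as $\ep\to0$. Letting $R\to\infty$ completes the proof. \qed

\subsection{Proof of Theorem~\ref{thmOp}}\label{appOp}

The equivalence of (a) and (b) follows from Theorem~\ref{thmTau}.

\emph{Identification of the limit form.} Assume (a). In the smooth coordinates $(x,y_0)$ of Appendix~\ref{appLemma}, write $\bar\nu=Q(x,y_0)\,dx\,dy_0$. The function $Q$ is smooth, positive, and homogeneous of degree $-2$ under dilation by $e^\chi$. Thus $\partial_x^kQ=O(y_0^{-2-k})$, and $\int_{b_0(x)}^\infty Q\,dy_0$ is smooth for $x\ne0$. Therefore $m$ has a smooth positive density.

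For smooth $\phi$, the harmonic extension to $\Sigma_j$ lifts to the Poisson integral of $\phi_j$. Its outward normal derivative at $x\ne0$ is
\[
\frac1\pi\,\mathrm{p.v.}\!\int_\R\frac{\phi_j(x)-\phi_j(x')}{(x-x')^2}\,dx' .
\]
Apply Green's formula on $\Sigma_j$ and symmetrize in $(x,x')$. Symmetrization is legitimate because $dx\,dx'/(x-x')^2$ is dilation invariant, and $F\times\R$ and $\R\times F$ are both fundamental domains for dilation by $e^{\chi_j}$. The result is the classical Douglas formula: the energy of the extension is the $j$-th term of \eqref{eqJump}. By density,
\begin{equation}\label{eqTrace}
\mathcal E(\phi)=\min\Big\{\int_W|du|^2:u\in H^1(W),\ u|_\Orb=\phi\Big\},\qquad\phi\in H^{1/2}(\Orb).
\end{equation}
In particular, $\Lambda$ has compact resolvent, and its kernel consists of the constants.

\emph{(a) implies (c).} Let $H=H^1(W)$. Define $T_\ep,T_0:H\to L^2(\bar\nu)$ by
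\[
T_\ep u=u\circ\Psi_\ep,\qquad T_0u=P(u|_\Orb).
\]
The operator $T_0$ is compact, and $T_\ep\to T_0$ in norm by Lemma~\ref{lemPsi}(ii). Let $G_0$ be the identity, and define self-adjoint operators $L_\ep$ on $H$, for $\ep\ge0$, by
\[
\langle L_\ep u,u\rangle_H=\int_W\langle G_\ep du,du\rangle+\|T_\ep u\|^2 .
\]
The operator $L_0$ is coercive by the Poincar\'e inequality on $W$. By Lemma~\ref{lemPsi}, the $L_\ep$ are uniformly bounded, uniformly coercive for small $\ep$, and strongly convergent to $L_0$. Hence $L_\ep^{-1}\to L_0^{-1}$ strongly.

For $\ep>0$, the map $T_\ep$ is a bijection of $H$ onto $H^1(\M)$. The weak form of the resolvent equation therefore reads
\[
(1+\ep\Delta_\zeta)^{-1}=T_\ep L_\ep^{-1}T_\ep^* .
\]
Since $T_0^*$ is compact, $(L_\ep^{-1}-L_0^{-1})T_0^*\to0$ in norm. It follows that the resolvents converge in norm to $T_0L_0^{-1}T_0^*$.

Given $\varphi\in L^2(\bar\nu)$, the function $L_0^{-1}T_0^*\varphi$ minimizes $\int_W|du|^2+\|T_0u-\varphi\|^2$. By \eqref{eqTrace}, its trace minimizes $\mathcal E(\phi)+\|P\phi-\varphi\|^2$, and so equals $(1+\Lambda)^{-1}P^*\varphi$. This proves \eqref{eqRes}. The statements about eigenvalues and eigenfunctions follow from norm convergence of compact self-adjoint operators.

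\emph{(c) implies (a).} Suppose that $R_\ep=(1+\ep\Delta_\zeta)^{-1}$ converges in norm. Then $R_\ep^{1/2}$ converges in norm to a compact operator. Moreover,
\[
\|R_\ep^{-1/2}u\|^2=\|u\|^2+E_\ep(u).
\]
So every sequence $u_\ep$, with $\ep\to0$, on which this quantity is bounded has a subsequence converging in $L^2(\bar\nu)$. We contradict this in each case where $v$ is not Morse--Smale.

Suppose that there is a nonhyperbolic closed orbit. Then $\omega(\delta)=O(\delta^2)$. Let $\psi$ be a bump function, and put $u_\ep=\delta^{-1/2}\psi(r/\delta)$ with $\delta=\ep^{1/2}$. Then $\|u_\ep\|\asymp1$, and $E_\ep(u_\ep)\le C$ by \eqref{eqTest}. But $u_\ep\rightharpoonup0$, so no subsequence converges.

Suppose that there is no closed orbit, and let $u_\ep$ be a normalized eigenfunction for $\lambda_1$. By \eqref{eqYY}, $E_\ep(u_\ep)\le C$, and hence $\|v(u_\ep)\|^2\le C\ep$. Every weak limit is thus a flow-invariant function of mean zero. By the theorem of Katok and Herman \cite[\S12.7]{KH}, a $C^2$ circle diffeomorphism with irrational rotation number is ergodic for Lebesgue measure. Applied to the return map, this shows that the weak limit is zero. Again no subsequence converges. \qed

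\subsection{Proof of Corollary~\ref{corHear}}\label{appHear}

For functions on $\R/\Z$, let
\[
\mathcal D(\phi)=\sum_n2\pi|n|\,|\hat\phi(n)|^2=-\frac1\pi\iint\log|\sin\pi(\xi-\xi')|\,d\phi(\xi)\,d\phi(\xi').
\]
A smooth change of the coordinate $\xi$ changes the logarithmic kernel by a smooth function. After two integrations by parts, we see that it changes $\mathcal D$ by the form of a compact operator on $L^2$. The expression \eqref{eqFourier} also differs from $\mathcal D(\phi_+)+\mathcal D(\phi_-)$ by such a form.

On $\Orb_j$, choose the smooth coordinate in which $m=m_j\,d\xi$. Each circle bounds two annuli. Hence $\Lambda=\Lambda_0+K$, where $K$ is compact and $\Lambda_0$ acts on $\Orb_j$ as the Fourier multiplier $4\pi|n|/m_j$. Given $\delta>0$, choose a finite-rank spectral projection $\Pi$ of $\Lambda_0$ with $\|K-\Pi K\Pi\|<\delta$. The $i$-th eigenvalue of $\Lambda_0+\Pi K\Pi$ equals $s_i$ for all large $i$. By the min-max principle, $|\sigma_i-s_i|<\delta$ for those $i$.

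Summing geometric series, we conclude that for every $t>0$,
\[
\lim_{R\to\infty}\frac{2\pi}R\sum_{\sigma_l\le R}e^{it\sigma_l/2}=\sum_{j:\;t/m_j\in\Z}m_j .
\]
The least $t>0$ at which this function is nonzero is $\min_jm_j$, and its value there gives the multiplicity of that minimum. Subtracting the corresponding terms and repeating recovers all the $m_j$, and hence $N$. \qed

\subsection{Proof of Theorem~\ref{thmGap}}\label{appGap}

It suffices to consider small $\ep$.

\emph{Upper bounds in (a) and (b).} Near a closed orbit of multiplicity at least $k$, we have $\omega(\delta)=O(\delta^k)$. For $\delta=\ep^{1/k}$, the bound \eqref{eqTest} is then $C\ep/\delta$. A bump function $\psi(r/\delta)$ has variance comparable to $\delta$, so $\lambda_1\le C\ep^{-2/k}$. This proves (b), and one of the two upper bounds in (a).

If $N\ge2$, take a function that steps from $0$ to $1$ across the orbit of multiplicity $k_1$, and back across the orbit of multiplicity $k_2$. Give both steps width $\delta=\ep^{1/k_2}$. Its variance is bounded below, so $\lambda_1\le C\ep^{-1/k_2}$. If $N=1$, this bound is \eqref{eqYY}.

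\emph{Lower bound in (a).} Fix a smooth function $u$, and write $E=E_\ep(u)$. Consider a closed orbit of multiplicity $k<\infty$. The germ of its return map is the time-one map of a smooth vector field $X(r)\partial_r$ with $|X(r)|\asymp|r|^k$. This is due to Sternberg \cite{St} for $k=1$, and to Takens \cite{T} for $k\ge2$. Hence there are smooth coordinates $(s,r)\in(\R/\Z)\times[-r_0,r_0]$ in which $v$ is proportional to $\partial_s+X(r)\partial_r$. Put $\delta=\ep^{1/k}$, and let $u^\pm$ be the mean of $u$ over $r=\pm r_0$.

On $r>0$, use the coordinates $(\xi,r)$, where $\xi=s-\int_{r_0}^rdr'/X(r')$ is a first integral. By \eqref{eqE},
\[
E\gtrsim\iint\big[\ep^{-1}X^2u_r^2+\ep(u_r-u_\xi/X)^2\big]\,d\xi\,dr .
\]
For $r\ge\delta$ we have $X^2\gtrsim\ep^2$, so the first term controls $\ep u_r^2$. Setting $Y(r)=\ep\int_r^{r_0}X^{-2}dr'$, we obtain
\[
E\gtrsim\iint_{r\ge\delta}\big[\ep^{-1}X^2u_r^2+\ep X^{-2}u_\xi^2\big]\,d\xi\,dr
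=\int_0^{Y(\delta)}\!\!\int_0^1(u_Y^2+u_\xi^2)\,d\xi\,dY .
\]
Here $Y(r)\le C\ep r^{1-2k}$ and $Y(\delta)\asymp\delta/\ep\ge1$. The trace and Poincar\'e inequalities on a cylinder of fixed height give $\int|u(\xi,r_0)-u^+|^2d\xi\le CE$. The Cauchy--Schwarz inequality in $Y$ then gives
\[
\int_0^1|u(\xi,r)-u^+|^2\,d\xi\le C(1+Y(r))E,\qquad\delta\le r\le r_0 .
\]

Now return to the coordinates $(s,r)$. For $|r|\le\delta$, the term $\ep|du|^2$ in \eqref{eqE} gives $\int|u(s,r)-u(s,\delta)|^2ds\le C(\delta/\ep)E$. Altogether,
\begin{equation}\label{eqSlice}
\int_0^1|u(s,r)-u^+|^2\,ds\le C\big(1+\ep\max\{r,\delta\}^{1-2k}\big)E,\qquad0\le r\le r_0 .
\end{equation}
The symmetric estimate holds for $u^-$ and $r\le0$. Comparing the two at $r=0$, and integrating \eqref{eqSlice} in $r$, we find
\begin{equation}\label{eqTwo}
|u^+-u^-|^2\le C\ep^{1/k-1}E,\qquad
\iint_{0<\pm r<r_0}|u-u^\pm|^2\,ds\,dr\le C(1+\ep^{2/k-1})E .
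\end{equation}

Take $r_0$ so small that all these collars are disjoint. What remains of a band $B_j$ after removing its two collars is a compact annulus, which orbits cross in bounded time. Integrate along the orbits, using $\|v(u)\|^2\le\ep E$ and \eqref{eqSlice} at the two boundary circles. This shows that the two boundary means differ by at most $C\sqrt E$, and that $u$ is within $C\sqrt E$ of either of them in $L^2$ of the annulus. If $u_j$ is one of these means, then by \eqref{eqTwo},
\[
\|u-u_j\|_{L^2(B_j)}^2\le C(1+\ep^{2/k_1-1})E .
\]
The bands are arranged in a cycle, so any two can be joined without crossing one chosen orbit of multiplicity $k_1$. Thus \eqref{eqTwo} also gives $|u_i-u_j|^2\le C\ep^{1/k_2-1}E$. Therefore
\[
\Var u\le C\big(\ep^{2/k_1-1}+\ep^{1/k_2-1}\big)E_\ep(u),
\]
which is the required lower bound.

\emph{Proof of (c).} Let $f$ be the return map to a smooth global cross-section. Its rotation number $\varrho$ is related to $\rho$ by an element of $GL_2(\Z)$, so either both have bounded partial quotients or neither does. By \eqref{eqE}, we may take $\M$ to be the suspension $(x,t+1)\sim(f(x),t)$, with $v=\partial_t$.

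If the partial quotients are bounded, then $f$ is smoothly conjugate to a rotation by Herman's theorem \cite{H}. We may therefore take $v$ to be the constant field $(1,\varrho)$ on $\R^2/\Z^2$. For every nonzero Fourier mode $(p,q)$,
\[
\ep^{-1}(p+q\varrho)^2+\ep(p^2+q^2)\ge2|p+q\varrho|\sqrt{p^2+q^2}\ge c .
\]
Hence $\ep\lambda_1\ge c$, and \eqref{eqYY} gives $\lambda_1\asymp\ep^{-1}$.

Suppose now that the partial quotients $\mathsf a_n$ are unbounded. Let $q_n$ be the denominators of the convergents, and let $I_n(x)$ be the closest-return arc between $x$ and $f^{q_n}(x)$. We use four standard facts about smooth circle diffeomorphisms \cite{H,Yo}.
\begin{enumerate}
\item The arcs $f^jI_{n-1}(x)$ with $0\le j<q_n$, and $f^jI_n(x)$ with $0\le j<q_{n-1}$, tile the circle.
\item The arc $I_{n-1}(x)$ contains $\mathsf a_{n+1}$ arcs of the form $I_n(x')$ with disjoint interiors.
\item For $j\le q_n$, the distortion of $f^j$ on $I_{n-1}(x)$ is bounded independently of $j$ and $n$.
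\item $(f^{q_n})'\to1$ uniformly.
\end{enumerate}
Put $\delta=1/\mathsf a_{n+1}+\|(f^{q_n})'-1\|_\infty$, and pass to a subsequence along which $\delta\to0$. The function $x\mapsto|I_n(x)|$ has Lipschitz constant $\|(f^{q_n})'-1\|_\infty$. With the second fact, this gives
\begin{equation}\label{eqShort}
|I_n(x')|\le\delta\,|I_{n-1}(x)|\qquad\text{for all $x$ and all }x'\in I_{n-1}(x).
\end{equation}
Fix $x_0$, and write $I=I_{n-1}(x_0)$, $q=q_n$, $\ell_j=|f^jI|$, and $S=\sum_{j<q}\ell_j^{-1}$. The first fact, together with \eqref{eqShort} at $x=x'=f^j(x_0)$, gives $\sum_{j<q}\ell_j\ge1/(1+\delta)$.

Rescale $I$ affinely to $[0,1]$. By \eqref{eqShort}, $f^q$ is then $\delta$-close to the identity in $C^1$ on $I$. The interior of the rectangle $I\times[0,q]$ embeds in $\M$. By the third fact, on its part $j\le t\le j+1$ the area form is comparable to $\ell_j\,dx\,dt$, and the energy density is comparable to
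\[
\big(\ep^{-1}\ell_ju_t^2+\ep\ell_j^{-1}u_x^2\big)\,dx\,dt .
\]
Fix a smooth $\psi$ supported in $[\frac14,\frac34]$ and equal to $1$ on $[\frac13,\frac23]$. Let $\kappa$ increase from $0$ to $1$ on $[0,q]$, with slope $1/(S\ell_j)$ on $[j,j+1]$. Define
\[
u(x,t)=(1-\kappa(t))\,\psi(x)+\kappa(t)\,\psi(f^q(x))
\]
on the rectangle, and $u=0$ elsewhere. For small $\delta$ this function vanishes near the sides of the rectangle, and $u(x,q)=u(f^q(x),0)$. It is therefore Lipschitz on $\M$. It takes each of the values $0$ and $1$ on a set of area bounded below, so $\Var u\ge c$. Moreover,
\[
E_\ep(u)\le C\sum_{j<q}\Big(\frac{\ell_j\delta^2}{\ep S^2\ell_j^2}+\frac\ep{\ell_j}\Big)=C\Big(\frac{\delta^2}{\ep S}+\ep S\Big).
\]
Choosing $\ep=\delta/S$, which tends to zero, gives $\ep\lambda_1\le C\delta$. Hence $\liminf_{\ep\to0}\ep\lambda_1=0$. \qed

\end{document}
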